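\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\w}{\widehat}
\DeclareMathOperator{\re}{Re}

\title{Weak predictability of band-limited and high-frequency
processes via a geometric series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Dokuchaev states that, for square integrable processes
that are band-limited or have no energy at low frequencies, certain
convolutions over the future with rational transfer functions can be
approximated by convolutions over the past. We give a short
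elementary proof. The predictors are partial sums of one geometric
series of rational functions, and all parts of the theorem follow from
one pointwise inequality. The proof gives a geometric rate of
convergence and removes the original restriction on the imaginary
parts of the poles. It also covers bounded processes whose spectrum is
a finite measure on either of the two closed bands.
\\ {\bf Key words}: weak predictability, band-limited processes,
spectral gap, causal rational filters, geometric series.
\\ AMS classification: 60G25, 93E10, 41A20.
\end{abstract}

\section{Introduction}
This note concerns linear prediction of a single path of a continuous
time process whose spectrum omits a known set of frequencies. For
band-limited processes the subject has a long history (see, e.g.,
Papoulis (1985), Vaidyanathan (1987), Lyman {\it et al} (2000)).
Dokuchaev (2008) took as the target an anticausal convolution with a
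rational transfer function $K=d/\delta$. His main theorem says that
causal convolutions approximate this target for band-limited and for
high-frequency inputs from $L_2$, with kernels that do not depend on
the input within each class.

The original proof adapts a construction of Dokuchaev (1996). It
factors $\delta$, fits a M\"obius map $\phi_j$ to each zero, and
multiplies $K$ by $\prod_j(1-e^{\gamma\phi_j})$. Causality then comes
from membership in a Hardy space, that is, from the Paley--Wiener
theorem. The convergence is not uniform near the edges of the band,
and the limits are taken by dominated convergence. Later results for
other classes or targets use similar exponential factors (Dokuchaev
(2021)), completeness of polynomials in a weighted space (Dokuchaev
(2022a)), or the Stone--Weierstrass theorem (Dokuchaev (2022b)). The
underlying approximation problem is classical. Existence of causal
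approximations on a band can be deduced from the theorem of Runge
(1885); for related constructions see Krein and Nudel'man (1975) and
Bart and Havin (1993).

We prove the theorem with the predictors
\[
\w K_m=K\,[1-(1-Q)^m],\qquad
Q(p)=\mathrm{const}\cdot\frac{\delta(p)\delta(-p)}{(p+a)^{2n}},
\qquad n=\deg\delta,\quad a>0.
\]
The factor $\delta(p)$ cancels the poles of $K$. The factor
$\delta(-p)$ makes the numerator of $Q$ positive on the imaginary
axis, which allows us to keep $|1-Q|\le\rho<1$ on the whole closed
band. The construction does not use the individual zeros of $\delta$.
It needs no approximation theorem, no Paley--Wiener theorem, and no
passage to the limit under an integral. Each predicting kernel is a
real polynomial times $e^{-at}$, $t\ge0$.

Several ideas here are borrowed. Multiplying $K$ by a function that
cancels its poles and is close to $1$ on the band is the plan of
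Dokuchaev (2008), and our final use of the Plancherel and H\"older
relations is the same as his. A single singular point close to the
origin is used in Dokuchaev (2021). Multiplying by the adjoint and
summing a geometric series is the iteration of Landweber (1951), and
cancelling the phase of unstable zeros by their mirror images is the
device of Tomizuka (1987). Our contribution is to combine them into a
direct proof of predictability.

\section{Definitions}
We follow the setting of Dokuchaev (2008). The Fourier transform is
$(\F x)(i\omega)=\int_\R e^{-i\omega t}x(t)\,dt$, extended to
$L_2(\R)$ as usual. The norm of $L_r(\R)$, in the variable $t$ or
$\omega$, is written $\|\cdot\|_r$. Put
$\CC^+=\{p\in\CC:\re p>0\}$. The Hardy space $H^r$ consists of the
holomorphic functions $h$ on $\CC^+$ with
$\sup_{s>0}\|h(s+i\,\cdot)\|_r<\infty$.

\begin{definition}\label{defK}
The class $\K$ consists of the integrable functions $k:\R\to\R$ that
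vanish for $t>0$ and satisfy $(\F k)(i\omega)=K(i\omega)$ with
$K=d/\delta$, where $d$ and $\delta$ are polynomials,
$\deg d<\deg\delta$, and all zeros of $\delta$ lie in $\CC^+$.
\end{definition}
For such $k$ we have $|K(i\omega)|\le\mathrm{const}/(1+|\omega|)$, so
$\|K\|_\mu<\infty$ for every $\mu\in[2,\infty]$.

\begin{definition}
The class $\w\K$ consists of the functions $\w k:\R\to\R$ that vanish
for $t<0$ and whose Laplace transform
$\w K(p)=\int_0^\infty e^{-pt}\w k(t)\,dt$ belongs to
$H^2\cap H^\infty$.
\end{definition}
Given a process $x:\R\to\CC$ and kernels $k\in\K$, $\w k_m\in\w\K$,
the target and its predictions are
\[
y(t)=\int_t^{\infty}k(t-s)x(s)\,ds,\qquad
\w y_m(t)=\int_{-\infty}^t\w k_m(t-s)x(s)\,ds .
\]

\begin{definition}\label{defP}
Consider a class $\X$ of processes and an exponent $r\in[1,\infty]$.
\begin{itemize}
\item[(i)] $\X$ is $L_r$-predictable in the weak sense if every
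$k\in\K$ admits a sequence $\w k_m\in\w\K$ such that
$\|y-\w y_m\|_r\to0$ for all $x\in\X$.
\item[(ii)] This predictability is uniform with respect to a norm
$\|\cdot\|$ if every $k\in\K$ admits sequences $\w k_m\in\w\K$ and
$\varepsilon_m\to0$ such that
$\|y-\w y_m\|_r\le\varepsilon_m\|\F x\|$ for all $x\in\X$ with
$\|\F x\|<\infty$.
\end{itemize}
\end{definition}

\section{The main result}
Fix $\Omega>0$, and introduce the closed bands
\[
D_L=\{\omega\in\R:|\omega|\le\Omega\},\qquad
D_H=\{\omega\in\R:|\omega|\ge\Omega\}.
\]

\subsection{Square integrable processes}
Denote by $\X_L$ and $\X_H$ the classes of $x\in L_2(\R)$ for which
$X=\F x$ vanishes a.e.\ outside $D_L$ and outside $D_H$, respectively.

\begin{theorem}\label{T1}
Each of the classes $\X_L$ and $\X_H$ is
\begin{itemize}
\item[(i)] $L_2$-predictable in the weak sense;
\item[(ii)] $L_\infty$-predictable in the weak sense, uniformly with
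respect to $\|\cdot\|_2$;
\item[(iii)] $L_2$-predictable in the weak sense, uniformly with
respect to $\|\cdot\|_q$, for every $q\in[2,\infty]$.
\end{itemize}
For a given class and a given $k\in\K$, one sequence of kernels serves
in all three statements. The errors are $O(\rho^m)$, where
$\rho\in(0,1)$ depends only on $k$ and the band.
\end{theorem}

\begin{remark}
This contains Theorem 1 of Dokuchaev (2008). There the zeros of
$\delta$ are also required to satisfy $|\mathrm{Im}\,p|<\Omega$,
statement (iii) is made for $q>2$, and no rate is given.
\end{remark}

\subsection{Bounded processes with a finite spectral measure}
Denote by $\M_L$ and $\M_H$ the classes of processes
\[
x(t)=\frac1{2\pi}\int_\R e^{i\omega t}X(d\omega),
\]
where $X$ is a finite complex Borel measure concentrated on $D_L$ and
on $D_H$, respectively. For these processes, $\F x$ in Definition
\ref{defP} means the measure $X$. Its total variation $\|X\|_{TV}$ is
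also its norm as a functional on the bounded continuous functions.

\begin{theorem}\label{T2}
Each of the classes $\M_L$ and $\M_H$ is $L_\infty$-predictable in the
weak sense, uniformly with respect to $\|\cdot\|_{TV}$, with the same
kernels and the same $\rho$ as in Theorem \ref{T1}.
\end{theorem}
This contains Theorem 2 of Dokuchaev (2008), in which the measures
have no singular continuous part and stay at a fixed positive distance
from $\pm\Omega$.

\section{Mixed processes}
\begin{corollary}\label{C1}
Let $k\in\K$ and $x=x_L+x_H$, where $x_L\in\X_L\cup\M_L$ and
$x_H\in\X_H\cup\M_H$. Suppose that the past of each component is
observed separately, as it would be with an ideal low-pass filter.
Then the sum of the predictions for $x_L$ and $x_H$ converges to $y$
in $L_\infty(\R)$ at a geometric rate.
\end{corollary}

\section{Proofs}
Let $D$ be $D_L$ or $D_H$, and let $k\in\K$. If $K=0$, zero kernels
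suffice. Otherwise write $K=d/\delta$ in lowest terms, with $\delta$
monic of degree $n\ge1$. This representation is unique, and
$K(-i\omega)=\overline{K(i\omega)}$ because $k$ is real. Hence $d$ and
$\delta$ have real coefficients.

\begin{lemma}\label{L}
There are $\rho\in(0,1)$ and kernels $\w k_m\in\w\K\cap L_1(\R)$,
$m\ge1$, whose transforms satisfy
\begin{equation}\label{key}
|K(i\omega)-\w K_m(i\omega)|\le\rho^m|K(i\omega)|,\qquad\omega\in D.
\end{equation}
\end{lemma}

{\it Proof of Lemma \ref{L}}. For $c>0$, put
\[
Q(p)=c\,\frac{\delta(p)\delta(-p)}{\sigma\,(p+a)^{2n}},\qquad
(a,\sigma)=
\begin{cases}
(2n\Omega,\ 1)&\text{if }D=D_L,\\
(\Omega/(2n),\ (-1)^n)&\text{if }D=D_H.
\end{cases}
\]
We have $\delta(i\omega)\delta(-i\omega)=|\delta(i\omega)|^2>0$. Thus
$|Q(i\omega)|$ is continuous and positive on $\R$, and it tends to $c$
as $|\omega|\to\infty$. So we can fix $c$ small enough that
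$b\le|Q(i\omega)|\le1/2$ on $D$, with some $b>0$.

For $\omega\in D$, the denominator $\sigma(i\omega+a)^{2n}$ equals
\[
a^{2n}(1+i\omega/a)^{2n}\quad\text{if }D=D_L,\qquad
\omega^{2n}(1-ia/\omega)^{2n}\quad\text{if }D=D_H.
\]
In both cases it is a positive multiple of $(1+iu)^{2n}$ with $u$ real
and $|u|\le1/(2n)$. Since $|\arg(1+iu)|\le|u|$, we get
$|\arg Q(i\omega)|\le1<\pi/3$, and so $2\re Q\ge|Q|$. Therefore, at
the points $i\omega$ with $\omega\in D$,
\begin{equation}\label{contr}
|1-Q|^2=1-2\re Q+|Q|^2\le1-\tfrac12|Q|\le\rho^2,
\qquad\rho:=\sqrt{1-b/2}.
\end{equation}
Define
\begin{equation}\label{pred}
\w K_m(p)=K(p)\bigl[1-(1-Q(p))^m\bigr]
=c\,\frac{d(p)\delta(-p)}{\sigma\,(p+a)^{2n}}
\sum_{j=0}^{m-1}(1-Q(p))^j .
\end{equation}
The first expression and (\ref{contr}) give (\ref{key}). The second
shows that $\w K_m$ is a real rational function that vanishes at
infinity and has no pole other than $-a$. So it is a finite real
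linear combination of the functions $(p+a)^{-l-1}$, $l\ge0$. These
belong to $H^2\cap H^\infty$, and they are the Laplace transforms of
the integrable functions $t^le^{-at}/l!$, $t\ge0$. The same
combination of the latter functions, extended by zero to $t<0$, is the
required kernel $\w k_m$. $\Box$

\medskip
{\it Proof of Theorem \ref{T1}}. Let $x\in L_2(\R)$, with $X=\F x$
vanishing outside $D$. The kernels are integrable, so $y=k*x$ and
$\w y_m=\w k_m*x$ have the Fourier transforms $KX$ and $\w K_mX$. By
(\ref{key}),
\[
|\F(y-\w y_m)|\le\rho^m|KX|\quad\text{a.e. on }\R.
\]
Plancherel's theorem and H\"older's inequality give
\[
\|y-\w y_m\|_2\le\frac{\rho^m}{\sqrt{2\pi}}\|KX\|_2
\le\frac{\rho^m}{\sqrt{2\pi}}\|K\|_\mu\|X\|_q,
\qquad\frac1\mu+\frac1q=\frac12 .
\]
Here $\mu\in[2,\infty]$, so $\|K\|_\mu<\infty$. This proves (iii), and
the case $q=2$ proves (i). Fourier inversion and the Cauchy--Schwarz
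inequality give
\[
\|y-\w y_m\|_\infty\le\frac{\rho^m}{2\pi}\|KX\|_1
\le\frac{\rho^m}{2\pi}\|K\|_2\|X\|_2,
\]
which proves (ii). $\Box$

\medskip
{\it Proof of Theorem \ref{T2}}. Since $k-\w k_m\in L_1(\R)$, Fubini's
theorem and (\ref{key}) give, for every $t$,
\[
|y(t)-\w y_m(t)|
=\frac1{2\pi}\Bigl|\int_De^{i\omega t}(K-\w K_m)(i\omega)\,
X(d\omega)\Bigr|
\le\frac{\rho^m}{2\pi}\|K\|_\infty\|X\|_{TV}.\quad\Box
\]

For Corollary \ref{C1}, apply Theorem \ref{T1}(ii) or Theorem \ref{T2}
to each component and add the two errors.

\begin{remark}
As an example, take $k(t)=e^t$ for $t\le0$ and $D=[-1,1]$. Then
$K(p)=1/(1-p)$ and $a=2$. With $c=1$ we have $Q(p)=(1-p^2)/(p+2)^2$
and $1/4\le|Q(i\omega)|\le2/5$ on $D$, so (\ref{key}) holds with
$\rho^2=7/8$. The first kernel is $\w k_1(t)=(1-t)e^{-2t}$, $t\ge0$.
We have not tried to optimize $\rho$.
\end{remark}

\begin{remark}
The predictor (\ref{pred}) is a stable filter of order at most $2nm$.
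Like the original predictors, it is sensitive to energy outside the
band. Indeed, $1-Q$ is bounded and nonconstant in $\CC^+$, and it
equals $1$ at the zeros of $\delta$. By the maximum principle,
$|1-Q(i\omega)|>1$ on some interval outside $D$. There the error
factor $|1-Q(i\omega)|^m$ grows geometrically with $m$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BH} Bart V.A. and Havin V.P. (1993). Weighted approximation
for trigonometric sums and the Carleman--Krylov--Golusin formula.
{\it Zap. Nauchn. Sem. POMI} {\bf 206}, 5--14.

\bibitem{D96} Dokuchaev N. (1996). Suboptimal damping of forced
oscillations. {\it Vestnik St. Petersburg University: Mathematics}
{\bf 29}(4), 49--51.

\bibitem{D08} Dokuchaev N. (2008). The predictability of band-limited,
high-frequency, and mixed processes in the presence of ideal low-pass
filters. {\it J. Phys. A: Math. Theor.} {\bf 41}(38), 382002.
arXiv:0708.0347.

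\bibitem{D21} Dokuchaev N. (2021). Pathwise continuous time weak
predictability and single point spectrum degeneracy. {\it Appl.
Comput. Harmon. Anal.} {\bf 53}, 116--131. arXiv:1705.02746.

\bibitem{D22a} Dokuchaev N. (2022a). Limited memory predictors based
on polynomial approximation of periodic exponentials. {\it Journal of
Forecasting} {\bf 41}(5), 1037--1045. arXiv:2002.04386.

\bibitem{D22b} Dokuchaev N. (2022b). Predictors for high frequency
signals based on rational polynomials approximation of periodic
exponentials. arXiv:2207.11124.

\bibitem{KN} Krein M.G. and Nudel'man P.Ya. (1975). Approximation of
$L_2(\omega_1,\omega_2)$ functions by minimum-energy transfer
functions of linear systems. {\it Probl. Peredachi Inf.} {\bf 11}(2),
37--60.

\bibitem{La} Landweber L. (1951). An iteration formula for Fredholm
integral equations of the first kind. {\it Amer. J. Math.} {\bf 73},
615--624.

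\bibitem{Ly} Lyman R.J., Edmonson W.W., McCullough S., and Rao M.
(2000). The predictability of continuous-time, bandlimited processes.
{\it IEEE Trans. Signal Process.} {\bf 48}(2), 311--316.

\bibitem{Pa} Papoulis A. (1985). A note on the predictability of
band-limited processes. {\it Proc. IEEE} {\bf 73}(8), 1332--1333.

\bibitem{Ru} Runge C. (1885). Zur Theorie der eindeutigen analytischen
Functionen. {\it Acta Math.} {\bf 6}, 229--244.

\bibitem{To} Tomizuka M. (1987). Zero phase error tracking algorithm
for digital control. {\it J. Dyn. Syst. Meas. Control} {\bf 109}(1),
65--68.

\bibitem{Va} Vaidyanathan P.P. (1987). On predicting a band-limited
signal based on past sample values. {\it Proc. IEEE} {\bf 75}(8),
1125--1127.
\end{thebibliography}
\end{document}
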